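# KLFCM with Bounded Covariances Finds the Number of Separated Gaussian Clusters at a Linear Rate for Every Fuzzifier Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is fuzzy c-means with learned covariances and a Kullback–Leibler regularizer. At fuzzifier $\lambda=2$ it is the EM algorithm for Gaussian mixtures. At larger values its prototypes tend to merge, which is usually counted as a failure. We prove that on separated data this merging finds the number of clusters. Consider $n$ samples from $m$ Gaussian clusters in $\mathbb R^s$ with unknown weights, means and covariances, the means being at least $C\sqrt s$ apart. Fix any $\lambda>2$, and keep the fitted covariance eigenvalues in a fixed interval containing the true ones with a margin. If $n\ge e^{Cs}$, then with high probability the objective has a unique minimizer over all numbers of prototypes, and this minimizer has exactly $m$ distinct prototypes. KLFCM converges to it linearly from every start with objective value $O(s)$, such as one prototype at each data point. The constants depend only on $\lambda$, the interval, the smallest cluster weight and the initial bound. Exact merging can fail if $\lambda\le2$ or if $n$ is subexponential in $s$. Approximate recovery needs only polynomially many samples and logarithmically many iterations. For sufficiently large $\lambda$, both recovery results extend to clusters satisfying a logarithmic Sobolev inequality.

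**Keywords:** KLFCM clustering algorithm; number of clusters; linear convergence; over-parameterization; parameter selection

**MSC:** 68T10; 62H30

## 1. Introduction

A fuzzy clustering algorithm asks its user for the number of prototypes $c$ and for a fuzzifier. In the KLFCM algorithm of Ichihashi, Miyagishi and Honda [1], the fuzzifier $\lambda$ multiplies a K-L information term, and $\lambda=2$ gives the EM algorithm for Gaussian mixtures.

Following work on EM [2], Chaomurilige [3] studied the choice of $\lambda$ through the Jacobian matrix of KLFCM at the coincident solution, where all prototypes are equal. This analysis is local. Its conclusion leaves two problems open: outputs in which only some of the clusters merge, and a choice of $\lambda$ that ensures the output reflects the structure of the data.

The idea that merging can be useful is an old one. In deterministic annealing, surplus prototypes coincide until a critical temperature is reached [4]. Agglomerative fuzzy K-means uses a similar effect, together with cluster validation, to select the number of clusters [5]. These methods rest on local stability calculations and on experiments. Consistent selection by merging is known for estimators with added fusion penalties [6].

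More is known about convergence at $\lambda=2$. EM has bad local optima when $c$ equals the true number of clusters [7], and surplus components can make it converge sublinearly [8]. For identity covariances, gradient EM converges globally on one Gaussian [9]. Zhou et al. [10] extended this to mixtures in $\mathbb R^s$ with separation of order $\sqrt{sc}$, obtaining the rate $O(t^{-2})$ with nearly optimal weight updates. Zhang et al. [11] showed that the exponent $1/2$ of the dimension is needed for a related scheme. Wang et al. [12] obtained local linear convergence by adding Polyak steps. On the line, with a known common variance, population EM converges globally without separation [13]. None of these global guarantees covers unknown covariances or gives exactly the right number of components on a finite sample.

We address both problems of [3] for separated clusters, with the covariance eigenvalues kept in a fixed interval and the initial objective value bounded by a multiple of $s$. The contributions are as follows:

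- For Gaussian clusters, every $\lambda>2$, separation $C\sqrt s$ and $n\ge e^{Cs}$, KLFCM converges with high probability to the unique global minimizer, which has exactly one distinct prototype per cluster (Theorem 4). Each iteration contracts the excess objective by a factor independent of $s$, $n$ and $c$.
- With polynomially many samples and separation $C\sqrt{s+\log(1/\epsilon)}$, KLFCM recovers weights, means and covariances to accuracy $\epsilon$ in $O(\log(s/\epsilon))$ iterations (Theorem 3).
- Both results extend to clusters satisfying a logarithmic Sobolev inequality, for $\lambda$ above a threshold independent of $s$ and $c$.
- The threshold $2$ and the exponential sample size are necessary for the exact result (Examples 2 and 3).

The main tool is an inequality for one step of KLFCM on one cluster, valid for every configuration of prototypes (Theorem 1). Its proof uses Gaussian integration by parts, as [9] does for the means at $\lambda=2$. Integration by parts is also combined with a logarithmic Sobolev inequality in [14]. Near the optimum we use Lindsay's gradient function [15] and adapt Chizat's argument for optimization over measures [16].

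Section 2 describes the algorithm and the data model, and Section 3 contains the proofs. Section 4 gives examples, Section 5 discusses the results, and Section 6 concludes.

## 2. The KLFCM Clustering Algorithm

Let $x_1,\dots,x_n\in\mathbb R^s$ have empirical distribution $P_n$. A *prototype* $\theta=(v,F)$ consists of a center and a covariance matrix, and $\phi_\theta$ is the corresponding Gaussian density. A *state* is a probability measure $G=\sum_{i=1}^c\alpha_i\delta_{\theta_i}$ with all $\alpha_i>0$. Put $\beta=2/\lambda$. Up to a positive factor and an additive constant, the KLFCM objective is

$$J(U,G)=\frac1n\sum_{i,k}u_{ik}\log\frac{u_{ik}}{\alpha_i\,\phi_{\theta_i}(x_k)^\beta},\qquad u_{ik}\ge0,\quad\sum_iu_{ik}=1 .$$

This is unbounded below, since a prototype can collapse onto a data point. As in constrained EM [17], we therefore restrict prototypes to

$$\Theta=\{(v,F):\ v\in\mathbb R^s,\ I\preceq F\preceq bI\},\qquad b\ge4 .$$

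The lower bound $1$ only fixes the unit of length.

---

**Algorithm 1:** KLFCM with bounded covariances.

Step 1: Choose $\lambda$ and an initial state $G$.

Step 2: Put $Z_G=\sum_i\alpha_i\phi_{\theta_i}^\beta$ and $u_i=\alpha_i\phi_{\theta_i}^\beta/Z_G$. The memberships are $u_{ik}=u_i(x_k)$.

Step 3: Put $\alpha_i^+=\int u_i\,dP_n$. Let $v_i^+$ and $F_i^+$ be the mean and covariance of $u_iP_n/\alpha_i^+$, and clip the eigenvalues of $F_i^+$ to $[1,b]$.

Step 4: Replace $G$ by the new state $G^+$ and return to Step 2.

---

Apart from the clipping, these are the updates in [3]. We write $G^{(t)}$ for the iterates. Step 2 minimizes $J$ over $U$, and Step 3 minimizes it over $G$. Define

$$L(G)=\min_UJ(U,G)=-\int\log Z_G\,dP_n .$$

Since $Z_G\le1$, we have $L\ge0$. Moreover,

$$L(G)-L(G^+)\ge\mathcal A+\mathcal M,\qquad \mathcal A=\sum_i\alpha_i^+\log\frac{\alpha_i^+}{\alpha_i},\qquad\mathcal M=\beta\sum_i\max_{\theta\in\Theta}\int u_i\log\frac{\phi_\theta}{\phi_{\theta_i}}\,dP_n . \tag{1}$$

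The *gradient function* of $G$ is $D_G(\theta)=\int\phi_\theta^\beta/Z_G\,dP_n$. It satisfies

$$\alpha_i^+=\alpha_iD_G(\theta_i),\qquad\frac{d}{dt}L\big((1-t)G+t\delta_\theta\big)\Big|_{t=0}=1-D_G(\theta). \tag{2}$$

We compare states by $\operatorname{dist}(G,G')$, the optimal transport distance for the cost $\min(1,|v-v'|+\|F-F'\|_{\rm F})$.

**Data model.** The data are independent samples from $\sum_{j=1}^mw_jP_j$, where every $w_j\ge w>0$. The cluster $P_j$ has mean $\mu_j$ and covariance $\Sigma_j$, with $2I\preceq\Sigma_j\preceq(b/2)I$. Put

$$G^0=\sum_jw_j\delta_{(\mu_j,\Sigma_j)},\qquad\Delta=\min_{j\ne l}|\mu_j-\mu_l|,$$

with $\Delta=\infty$ if $m=1$. Throughout Section 3 we assume one of the following.

**(G)** Every $P_j$ is Gaussian, and $\lambda>2$.

**(S)** Every $P_j$ has a density and satisfies the logarithmic Sobolev inequality
$$\mathrm{KL}(Q\|P_j)\le\frac b2\int\Big|\nabla\log\frac{dQ}{dP_j}\Big|^2dQ\quad\text{for all }Q, \tag{3}$$
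and $\lambda\ge\lambda_0$, where $\lambda_0>2$ is a sufficiently large constant depending only on $b$.

Inequality (3) holds for every density $e^{-\varphi}$ with $\nabla^2\varphi\succeq I/b$, so it also holds in case (G). By [18,19], it implies the following bound on the quadratic Wasserstein distance:

$$W_2(Q,P_j)^2\le2b\,\mathrm{KL}(Q\|P_j). \tag{4}$$

Fix $B>0$, and call a state *admissible* if $L(G)\le Bs$. By (1), the iterates of an admissible state are admissible. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $\lambda,b,w,B$ and may change from line to line.

## 3. Convergence and Parameter Analysis Based on the Decrease of the Objective

### 3.1. One Cluster

Let $P$ be one of the clusters, translated to have mean zero. Let $\Sigma$ be its covariance and $\gamma=\phi_{(0,\Sigma)}$. We describe $\theta=(v,F)$ by the coordinates

$$\xi=(h,H)=(F^{-1}v,\ \Sigma^{-1}-F^{-1}),\qquad d(\theta)^2=|\xi|^2=|h|^2+\|H\|_{\rm F}^2 .$$

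All derivatives with respect to a prototype are taken in $\xi$. In these coordinates $\Theta$ is convex. On $\Theta$ we have $\|H\|_{\rm op}\le1$, and $d(\theta)$ is comparable to $|v|+\|F-\Sigma\|_{\rm F}$.

Put $q_\theta=\log(\phi_\theta/\gamma)$ and $f_\theta(x)=\nabla_xq_\theta(x)=h+Hx$. Then

$$d(\theta)^2\le\int|f_\theta|^2dP\le b\,d(\theta)^2,\qquad\kappa_0\,d(\theta)^2\le-\int q_\theta\,dP\le C\,d(\theta)^2, \tag{5}$$

where $\kappa_0>0$ depends only on $b$. Indeed, the first middle term is $|h|^2+\operatorname{tr}(H\Sigma H)$. The second is $\frac12h^TFh+\frac12\sum_l(t_l-1-\log t_l)$, where the $t_l\in[1/b,b]$ are the eigenvalues of $I-\Sigma^{1/2}H\Sigma^{1/2}$.

Let $g$ be a quadratic function whose Hessian has operator norm at most one. Taylor's formula along an optimal coupling gives, with $W=W_2(Q,P)$,

$$\int g\,dQ\le\int g\,dP+\|\nabla g\|_{L^2(P)}W+\tfrac12W^2 . \tag{6}$$

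In particular, for a constant $C_0$ depending only on $b$,

$$\int q_\theta\,dQ\le-\tfrac12\kappa_0\,d(\theta)^2+C_0W^2 . \tag{7}$$

Our first theorem says that on one cluster, Step 3 always gains a fixed fraction of the mean squared distance from the prototypes to the truth.

**Theorem 1.** *There are a constant $\kappa_1>0$ and a map $\theta\mapsto\tilde\theta$ of $\Theta$ into itself, with $|\tilde v|\le2|v|$, such that the membership functions of every state satisfy*

$$\sum_i\int u_i\log\frac{\phi_{\tilde\theta_i}}{\phi_{\theta_i}}\,dP\ \ge\ \kappa_1\sum_id(\theta_i)^2\int u_i\,dP . \tag{8}$$

*In case (G), one can take $\kappa_1=(1-2/\lambda)^2/(16b^4)$.*

**Proof.** Write $f_i=f_{\theta_i}$, $\bar f=\sum_iu_if_i$, $p_i=\int u_i\,dP$ and $Q_i=u_iP/p_i$. Put

$$\mathcal D=\sum_ip_id(\theta_i)^2,\qquad\mathcal F=\sum_i\int u_i|f_i|^2dP,\qquad\mathcal W=\sum_ip_iW_2(Q_i,P)^2 .$$

We have $\nabla\log u_i=\beta(f_i-\bar f)$ and $\sum_iu_i|f_i-\bar f|^2\le\sum_iu_i|f_i|^2$. Hence (3) and (4) give $\mathcal W\le b^2\beta^2\mathcal F$. Each $f_i$ is $1$-Lipschitz, so its norms in $L^2(P)$ and $L^2(Q_i)$ differ by at most $W_2(Q_i,P)$. By (5),

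$$\sqrt{\mathcal D}\le\sqrt{\mathcal F}+\sqrt{\mathcal W}\le(1+b)\sqrt{\mathcal F},\qquad\sqrt{\mathcal F}\le\sqrt{b\mathcal D}+\sqrt{\mathcal W}. \tag{9}$$

*Case (G).* Let $\tau=(1-\beta)/(4b^2)$, and define $\tilde\theta$ by the affine change of variables

$$\phi_{\tilde\theta}(x)=\phi_\theta\big(x+\tau f_\theta(x)\big)\det(I+\tau H).$$

Then $\tilde v=(I+\tau H)^{-1}(v-\tau h)$, so $|\tilde v|\le2|v|$. Also $\tilde F^{-1}=(I+\tau H)F^{-1}(I+\tau H)$.

We check that $\tilde\theta\in\Theta$. For $0\preceq N\preceq I$, the inequality $|a+a'|^2\ge|a|^2/2-|a'|^2$ gives

$$(I+\tau H)N(I+\tau H)\succeq N/2-\tau^2I .$$

For $N=I-F^{-1}$ we have $H\preceq N-I/2$, and therefore
$$I-\tilde F^{-1}\succeq(\tfrac12-2\tau)N+(\tau-2\tau^2)I\succeq0 .$$
For $N=F^{-1}-I/b$ we have $H\succeq I/b-N$, and therefore
$$\tilde F^{-1}-I/b\succeq(\tfrac12-2\tau/b)N+(2\tau/b^2-\tau^2)I\succeq0 .$$

Next, expand $\log\phi_\theta$, and use $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$. This gives

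$$\log\frac{\phi_{\tilde\theta_i}}{\phi_{\theta_i}}\ge\tau\big(|f_i|^2+f_i\cdot\nabla\log\gamma+\operatorname{div}f_i\big)-\tau^2\big(\tfrac12|f_i|^2+d(\theta_i)^2\big).$$

Since $P$ has density $\gamma$, integration by parts yields

$$\sum_i\int u_i\,(f_i\cdot\nabla\log\gamma+\operatorname{div}f_i)\,dP=-\sum_i\int f_i\cdot\nabla u_i\,dP=-\beta\mathcal F+\beta\int|\bar f|^2dP .$$

By (9) and $b\ge4$, we have $\frac12\mathcal F+\mathcal D\le2b^2\mathcal F$. The left side of (8) is thus at least

$$\tau(1-\beta)\mathcal F-2b^2\tau^2\mathcal F=\frac{(1-\beta)^2}{8b^2}\mathcal F\ge\frac{(1-\beta)^2}{16b^4}\mathcal D .$$

*Case (S).* Take $\tilde\theta=(0,\Sigma)$. If $b\beta\le\frac12$, then $\mathcal W\le b^2\beta^2\mathcal F$ and (9) give $\mathcal W\le4b^3\beta^2\mathcal D$. By (7), the left side of (8) is at least $(\kappa_0/2-4C_0b^3\beta^2)\mathcal D$. This is at least $\kappa_0\mathcal D/4$ when $\lambda_0$ is large. □

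Next we consider the gradient function of the true prototype,

$$\rho(\theta)=\int(\phi_\theta/\gamma)^\beta dP .$$

**Theorem 2.** *There is a constant $r>0$ such that $\{|\xi|\le2r\}\subset\Theta$, and on $\mathcal B=\{|\xi|\le r\}$ we have $\rho\ge\frac34$, $|\nabla\rho|\le C$ and $\nabla^2\rho\preceq-\kappa I$. On all of $\Theta$,*

$$\rho(\theta)\le1-\kappa\min\big(1,d(\theta)^2\big). \tag{10}$$

**Proof.** Let $T(x)=(x,(xx^T-\Sigma)/2)$, which has mean zero under both $P$ and $\gamma$. Put $\Psi_P(\xi)=\log\int e^{\langle\xi,T\rangle}dP$, and define $\Psi_\gamma$ in the same way. Then

$$q_\theta=\langle\xi,T\rangle-\Psi_\gamma(\xi),\qquad\log\rho=\Psi_P(\beta\xi)-\beta\Psi_\gamma(\xi).$$

Recall the Gibbs formula $\log\int e^gdP=\sup_Q\{\int g\,dQ-\mathrm{KL}(Q\|P)\}$. Together with (4) and (6), it gives, for $g$ as in (6),

$$\log\int e^{g/(2b)}dP\le\frac1{2b}\Big(\int g\,dP+\frac12\|\nabla g\|_{L^2(P)}^2\Big). \tag{11}$$

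For $g=\langle e,T\rangle$ with $|e|=1$, the right side is at most $1/4$. The same holds for $\gamma$. By Cauchy–Schwarz, the derivatives of $\Psi_P$ and $\Psi_\gamma$ up to order three are therefore bounded on $|\xi|\le1/(4b)$ by a constant depending only on $b$. This ball lies in $\Theta$.

At $\xi=0$ we have $\rho=1$, $\nabla\rho=0$ and

$$\nabla^2\rho=\beta^2\operatorname{Cov}_P(T)-\beta\operatorname{Cov}_\gamma(T). \tag{12}$$

Here $\operatorname{Cov}_\gamma(T)\succeq I$, because $\operatorname{Var}_\gamma\langle\xi,T\rangle=h^T\Sigma h+\frac12\operatorname{tr}(H\Sigma H\Sigma)$. So (12) is at most $-\beta(1-\beta)I$ in case (G), and at most $-\beta I/2$ in case (S). All the claims on $\mathcal B$ follow for a small $r\le1/(8b)$.

It remains to prove (10) outside $\mathcal B$. In case (G), the function $\Psi_\gamma(\beta t\xi)-\beta\Psi_\gamma(t\xi)$ is nonincreasing in $t\ge0$, by convexity of $\Psi_\gamma$. Thus $\rho$ is bounded by its maximum on $|\xi|=r$. In case (S), the Gibbs formula with (4) and (7) gives $\log\rho\le-\beta\kappa_0d(\theta)^2/2$ as soon as $\beta C_0\le1/(2b)$. □

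We also need a tail bound. There are constants $\beta_1>\beta$ and $p\in(1,2]$ such that

$$V(x)=\exp\big(\beta_1x^T\Sigma^{-1}x/2\big)\quad\text{satisfies}\quad\int V^pdP\le e^{Cs}. \tag{13}$$

In case (G), choose $p\beta_1<1$. In case (S), choose $p\beta_1\le1/b$ and apply (11) to $g=|x|^2/2$.

### 3.2. Separated Clusters

We write $\gamma_j,d_j,\rho_j,\mathcal B_j,V_j$ for the objects above, centered at $\mu_j$. When $j$ is clear, $y$ stands for $x-\mu_j$. Let $P_{n,j}$ be the part of $P_n$ drawn from cluster $j$, so that $P_n=\sum_jP_{n,j}$ and $\mathbb EP_{n,j}=w_jP_j$.

Put $C_1=4B/w+4b+2$, and fix a large constant $K$. Let $R\ge K\sqrt s$ be a parameter, assume $\Delta\ge3KR$, and put $E_j=\{x:|y|\le R\}$. Our constants do not depend on $R$. Since $\phi_\theta(x)\le e^{-|x-v|^2/(2b)}$, we can choose $K$ so that

$$(1+|x-v|^4)\,\phi_\theta(x)^\beta\le e^{-3C_1R^2}\qquad\text{if }x\in E_j\text{ and }|v-\mu_j|>KR . \tag{14}$$

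To measure the sampling error, let $\mathcal H$ consist of the finite sums $\sum_ia_i\phi_{\theta_i}^\beta$ with $\sum_i|a_i|\le1$. Consider the test functions $\log g$ and $\pi\chi/g$, where $\pi$ is a monomial in $y$ of degree at most four, $\chi,g\in\mathcal H$, and $g\ge e^{-2C_1R^2}$ on $E_j$.

Let $\varepsilon_n$ be the supremum, over $j$ and these functions, of the absolute difference between their integrals over $E_j$ under $P_{n,j}$ and under $w_jP_j$. Let $\varepsilon_n(c)\le\varepsilon_n$ be the same supremum restricted to

$$g=\sum_{i\le c}a_i\phi_{\theta_i}^\beta,\qquad\chi=\sum_{i\le c}t_ia_i\phi_{\theta_i}^\beta,\qquad a_i\ge0,\quad|t_i|\le1,\quad|v_i-\mu_j|\le KR .$$

Both classes contain the monomials themselves, as $\chi=g=\gamma_j^\beta$ shows.

**Lemma 1.** *We have $\mathbb E\varepsilon_n(c)\le R^C\sqrt{c\log(2cn)/n}$ and $\mathbb E\varepsilon_n\le e^{CR^2}/\sqrt n$. For a constant $\kappa_2>0$, the bounds*

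$$\int_{|y|>R}(1+|y|^4)V_j\,d(P_{n,j}+P_j)\le e^{-\kappa_2R^2},\qquad j=1,\dots,m, \tag{15}$$

*fail with probability at most $\min(e^{-\kappa R^2},\,e^{CR^2}n^{-\kappa})$.*

**Proof.** We may replace $g$ by $\max(g,e^{-2C_1R^2})$ and drop the lower bound on $g$.

The restricted test functions are bounded by $CR^4$ on $E_j$. They are $ce^{CR^2}$-Lipschitz in $O(cs^2)$ parameters, each of size at most $CR$. Hence they have a uniform $1/n$-net whose cardinality has logarithm at most $Ccs^2(R^2+\log(2cn))$. Hoeffding's inequality and a union bound give the first estimate.

The functions $\phi_\theta^\beta\le1$ are exponentials of quadratics. They form a VC-subgraph class of index $O(s^2)$, so their Rademacher average is at most $Cs/\sqrt n$ [20, Sections 2.6 and 2.14]. The same bound holds for their absolutely convex hull $\mathcal H$. At each $x\in E_j$, a test function is an $e^{CR^2}$-Lipschitz function of $(\chi(x),g(x))$. By the vector contraction inequality [21], an $\ell$-Lipschitz function of two classes has Rademacher average at most $\sqrt2\,\ell$ times the sum of theirs. Symmetrization and a sum over $j$ and $\pi$ give the second estimate.

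Finally, let $Y=(1+|y|^4)V_j1_{|y|>R}$ and $p'=(1+p)/2$. By (13), $\|Y\|_{L^{p'}(P_j)}\le e^{Cs}$ and $\int Y\,dP_j\le e^{Cs-\kappa R^2}\le e^{-2\kappa_2R^2}$, provided $K$ is large. Markov's inequality gives the first probability bound. The second follows from the von Bahr–Esseen inequality for sample means, $\mathbb E|\bar Y-\mathbb EY|\le4\|Y\|_{p'}n^{1/p'-1}$ [22]. □

Let $\mathcal O=\Theta\setminus\bigcup_j\mathcal B_j$, and define

$$L^0=-\sum_jw_j\int\log(w_j\gamma_j^\beta)\,dP_j,\qquad\mathcal R(G)=G(\mathcal O)+\sum_j\Big[\int_{\mathcal B_j}d_j^2\,dG+\big(G(\mathcal B_j)-w_j\big)^2\Big].$$

Moving the mass in each $\mathcal B_j$ to its center shows that $\operatorname{dist}(G,G^0)\le C\sqrt{\mathcal R(G)}$. We have $0\le L^0\le\log(1/w)+bs$, so we may assume from the start that $B$ is large enough to give $L^0+1\le Bs$.

**Lemma 2.** *Let $\eta=R^C(\varepsilon_n(c)+e^{-\kappa R^2})$, with suitable $C$ and $\kappa$. Suppose that (15) holds and that $\eta$ is below a small constant. Then every admissible state with at most $c$ prototypes satisfies*

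$$\kappa\,\mathcal R(G)-\eta\ \le\ L(G)-L^0\ \le\ C\big(L(G)-L(G^+)\big)+\eta . \tag{16}$$

**Proof.** The constants in the definition of $\eta$ will be adjusted finitely many times.

*Localization.* The moments of $P_{n,j}$ and $w_jP_j$ about $\mu_j$, up to order two, differ by $O(\eta)$. By Markov's inequality,

$$P_{n,j}\big(|y|\le\sqrt{2bs}\big)\ge w/2 . \tag{17}$$

Since $-\log Z_G\ge0$ and $L(G)\le Bs$, this ball contains a point $x^\circ$ with $Z_G(x^\circ)\ge e^{-2Bs/w}$.

The sets $I_j=\{i:|v_i-\mu_j|\le KR\}$ are disjoint. Put $Z_j=\sum_{i\in I_j}\alpha_i\phi_{\theta_i}^\beta$. By (14), $Z_j(x^\circ)\ge\frac12e^{-2Bs/w}$. Every $\theta\in\Theta$ satisfies $\phi_\theta(x)\ge\phi_\theta(x^\circ)^2e^{-|x-x^\circ|^2}$. Cauchy–Schwarz then gives, for all $x$,

$$Z_G(x)\ge Z_j(x)\ge Z_j(x^\circ)^2e^{-|x-x^\circ|^2}\ge e^{-C_1(s+|y|^2)} . \tag{18}$$

We claim that

$$\sum_j\int\sum_{i\notin I_j}u_i\,\big(R^2+|y|^2+|x-v_i|^2\big)\,dP_{n,j}\le e^{-\kappa R^2}. \tag{19}$$

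On $E_j$ this follows from (14) and (18). For the complement, $\sum_iu_i\log(u_i/\alpha_i)\ge0$ implies

$$\frac\beta{2b}\sum_iu_i|x-v_i|^2\le-\sum_iu_i\log\phi_{\theta_i}^\beta\le-\log Z_G\le C_1(s+|y|^2),$$

and (15) applies.

*The gain in Step 3.* For $i\in I_j$, take $\tilde\theta_i$ from Theorem 1 for cluster $j$, and put

$$\psi_i=\log(\phi_{\tilde\theta_i}/\phi_{\theta_i})-\kappa_1d_j(\theta_i)^2,\qquad\hat u_i=\alpha_i\phi_{\theta_i}^\beta/Z_j .$$

The function $\psi_i$ is a quadratic polynomial in $y$ with coefficients $O(R^2)$. It is bounded in absolute value by both $C(R^2+|y|^2)$ and $C(R^2+|x-v_i|^2)$. Also $\sum_{i\in I_j}|\hat u_i-u_i|=\sum_{i\notin I_j}u_i$. Using first (19), and then (15) and the definition of $\varepsilon_n(c)$, we obtain

$$\sum_{i\in I_j}\int u_i\psi_i\,dP_n=\sum_{i\in I_j}\int\hat u_i\psi_i\,dP_{n,j}+O(\eta)=w_j\sum_{i\in I_j}\int\hat u_i\psi_i\,dP_j+O(\eta).$$

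The last sum is nonnegative by Theorem 1. Every term of $\mathcal M$ is nonnegative, so

$$\mathcal M\ge\beta\kappa_1\sum_j\sum_{i\in I_j}\alpha_i^+d_j(\theta_i)^2-O(\eta). \tag{20}$$

*The upper bound.* Put $a_j=\sum_{i\in I_j}\alpha_i^+$ and $\mathcal A_j=\sum_{i\in I_j}\alpha_i^+\log(\alpha_i^+/\alpha_i)$. By (19), $a_j=w_j+O(\eta)$ and $a_0:=1-\sum_ja_j\le e^{-\kappa R^2}$. The log-sum inequality and $\mathcal A\le L(G)\le Bs$ give

$$|\mathcal A_j|\le Bs+1,\qquad\sum_j\mathcal A_j\le\mathcal A-a_0\log a_0=\mathcal A+O(\eta).$$

By Jensen's inequality with the weights $\alpha_i^+/a_j$,

$$-\log Z_G\le-\log Z_j\le\frac{\mathcal A_j}{a_j}-\log a_j-\beta\sum_{i\in I_j}\frac{\alpha_i^+}{a_j}\log\phi_{\theta_i}.$$

The right side is a quadratic polynomial with coefficients $O(R^2)$. Integrate it against $P_{n,j}$, replace $P_{n,j}$ by $w_jP_j$, apply (5), and sum over $j$. The result is

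$$L(G)\le L^0+\mathcal A+C\sum_j\sum_{i\in I_j}\alpha_i^+d_j(\theta_i)^2+O(\eta).$$

With (20) and (1), this proves the upper bound.

*The lower bound.* By (14), (15) and (18), replacing $\log Z_G$ by $\log Z_j$ changes its $P_{n,j}$-integral by $O(\eta)$. Replacing $P_{n,j}$ by $w_jP_j$ costs another $O(\eta)$. Put $\bar\rho_j=\sum_{i\in I_j}\alpha_i\rho_j(\theta_i)$. Jensen's inequality, followed by $-\log t\ge2-2\sqrt t$, gives

$$L(G)-L^0+O(\eta)\ge\sum_jw_j\log\frac{w_j}{\bar\rho_j}\ge\sum_j\big(\sqrt{w_j}-\sqrt{\bar\rho_j}\big)^2+\Big(1-\sum_j\bar\rho_j\Big).$$

By (10), each of $G(\mathcal O)$, $\int_{\mathcal B_j}d_j^2\,dG$ and $|G(\mathcal B_j)-\bar\rho_j|$ is at most $C(1-\sum_l\bar\rho_l)$. Hence the right side is at least $\kappa\mathcal R(G)$. □

**Theorem 3.** *Assume (G) or (S), and let $0<\epsilon\le\frac12$. Suppose that $\Delta\ge C\sqrt{s+\log(1/\epsilon)}$ and $n\ge(cs/\epsilon)^C$. With probability at least $1-\epsilon$, every run of Algorithm 1 from an admissible state with at most $c$ prototypes satisfies*

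$$\operatorname{dist}(G^{(t)},G^0)\le\epsilon\qquad\text{for all }t\ge C\log(s/\epsilon).$$

**Proof.** Take $R^2$ to be a large constant multiple of $s+\log(1/\epsilon)$. By Lemma 1 and Markov's inequality, with probability at least $1-\epsilon$, (15) holds and $\eta$ is at most any prescribed constant multiple of $\epsilon^2$. The upper bound in (16) gives

$$L(G^+)-L^0\le(1-\kappa)\big(L(G)-L^0\big)+\eta .$$

Hence $L(G^{(t)})-L^0\le(1-\kappa)^tBs+\eta/\kappa$. The lower bound in (16) completes the proof. □

### 3.3. Exact Merging

Theorem 3 brings the prototypes close to the clusters. We now show that on a large sample the surplus prototypes coincide exactly in the limit, or lose all their weight.

**Theorem 4.** *Assume (G) or (S), and suppose that $\Delta\ge C\sqrt s$. The following hold on an event $\Omega$ of probability at least $1-e^{Cs}n^{-\kappa}$.*

*(a) Among all states, with any number of prototypes, $L$ has a unique minimizer $G^*$. It has exactly $m$ distinct prototypes $\theta_1^*,\dots,\theta_m^*$, and it is a fixed point of KLFCM without clipping.*

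*(b) Every admissible state, with any number of prototypes, satisfies*
$$L(G^+)-L(G^*)\le(1-\kappa)\big(L(G)-L(G^*)\big).$$

*(c) From every admissible start, $\operatorname{dist}(G^{(t)},G^*)\le C\sqrt s\,e^{-\kappa t}$. Each weight $\alpha_i^{(t)}$ converges. If its limit is positive, then $\theta_i^{(t)}$ converges to one of the $\theta_j^*$.*

*Moreover, let $\hat G$ consist of the sample proportions, means and covariances computed with the true labels. Then $\mathbb E[1_\Omega\operatorname{dist}(G^*,\hat G)]\le e^{-\kappa\Delta^2}$.*

**Proof.** Take $R=M\sqrt s$, where $M$ is a large constant. Let $\Omega$ be the event that (15) holds and $\varepsilon_n\le e^{-R^2}$. Once $M$ is fixed, Lemma 1 gives the stated probability. On $\Omega$, (16) holds for all $c$ at once, with $\eta=e^{-\kappa R^2}$.

We write $o$ for any quantity bounded by $e^{Cs-\kappa R^2}$, with constants independent of $M$. By the choice of $M$, such a quantity is smaller than any prescribed constant.

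Call $G$ *near-optimal* if $L(G)\le L^0+3\eta$. Such a state is admissible and has $\mathcal R(G)\le C\eta$. Since $Z_{G^0}\ge w_j\gamma_j^\beta$, we may also assume that $L(G^0)\le L^0+\eta$.

*The gradient function of a near-optimal state.* Write $D_G=\sum_jD_{G,j}$, where $D_{G,j}(\theta)=\int\phi_\theta^\beta/Z_G\,dP_{n,j}$.

Because $\beta_1>\beta$, we have $\phi_\theta^\beta\ge e^{-Cs}/V_j$ whenever $d_j(\theta)$ is below a small constant. A near-optimal state gives such prototypes mass at least $w/2$. Therefore

$$1/Z_G\le e^{Cs}V_j,\qquad1/(w_j\gamma_j^\beta)\le e^{Cs}V_j . \tag{21}$$

On $\mathcal B_j$ we have $|\nabla_\xi\phi_\theta^\beta|\le C(s+|x-v|^2)\phi_\theta^\beta\le Cs$. Together with (14) and $\mathcal R(G)\le C\eta$, this gives $|Z_G-w_j\gamma_j^\beta|\le o$ on $E_j$. Using (21) and $\min(1,t)\le t^{p-1}$, we get

$$\Big|\frac1{Z_G}-\frac1{w_j\gamma_j^\beta}\Big|\le e^{Cs}V_j\min(1,o\,V_j)\le o\,V_j^p\qquad\text{on }E_j . \tag{22}$$

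For $\theta\in\mathcal B_j$, a derivative of $\phi_\theta^\beta$ of order at most two in a unit direction is $\phi_\theta^\beta$ times a polynomial in $y$. This polynomial has degree at most four and coefficients at most $e^{Cs}$.

In the integral defining $D_{G,j}$ or one of these derivatives, discard the complement of $E_j$ by (15) and (21). Then replace $P_{n,j}$ by $w_jP_j$, using the bound on $\varepsilon_n$. Finally replace $Z_G$ by $w_j\gamma_j^\beta$, using (22) and (13), and restore the complement. This proves that $D_{G,j}=\rho_j+o$ uniformly on $\Theta$, and that the same holds for the first two derivatives on $\mathcal B_j$.

If $|v-\mu_j|>KR$, then (14), (15), (18) and (21) give $\int(1+|x-v|^4)\phi_\theta^\beta/Z_G\,dP_{n,j}=o$. Hence $D_{G,j}=o$ there, and its first two derivatives are $o$ on $\mathcal B_l$ for $l\ne j$.

Theorem 2 now shows that every near-optimal $G$ satisfies

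$$D_G\le2\ \text{ on }\Theta,\qquad D_G\le1-\kappa\ \text{ on }\mathcal O,\qquad\nabla^2D_G\preceq-\kappa I\ \text{ on each }\mathcal B_l, \tag{23}$$

$$|\nabla D_{G,j}|\le C\quad\text{and}\quad\sum_j|D_{G,j}-1_{j=l}|\le\tfrac12\qquad\text{on each }\mathcal B_l . \tag{24}$$

*The minimizer.* The vectors $(\phi_\theta(x_k)^\beta)_{k\le n}$, together with $0$, form a compact set. Minimizing over its convex hull produces a finitely supported minimizer $G^*$ of $L$. No weight falls on $0$, since rescaling would then lower $L$.

The state $G^*$ is near-optimal. By (2), $D_{G^*}\le1$, with equality on the support because $\int D_{G^*}dG^*=1$. By (23), the support misses $\mathcal O$ and has at most one point in each $\mathcal B_j$. Since $\mathcal R(G^*)\le C\eta$, it has exactly one, $\theta_j^*$, which is interior. Let $\alpha_j^*$ be its weight.

The equations $D_{G^*}(\theta_j^*)=1$ and $\nabla D_{G^*}(\theta_j^*)=0$ are precisely the fixed-point equations without clipping.

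*Quadratic growth.* Let $\sigma(\theta)=|\xi-\xi_j^*|$ on $\mathcal B_j$, where $\xi_j^*$ represents $\theta_j^*$, and let $\sigma=1$ on $\mathcal O$. By (23), $1-D_{G^*}\ge\kappa\sigma^2$.

For an arbitrary state $G$, put $\mathcal E=L(G)-L(G^*)$, $\omega=Z_G/Z_{G^*}$ and $g_j=G(\mathcal B_j)$. Since $-\log\omega\ge(1-\sqrt\omega)^2+1-\omega$,

$$\mathcal E\ge\int(1-\sqrt\omega)^2dP_n+\int(1-D_{G^*})\,dG .$$

Hence $\int\sigma^2dG\le C\mathcal E$. As $\int\omega\,dP_n\le1$, Cauchy–Schwarz also gives $\int|\omega-1|\,dP_n\le2\sqrt{\mathcal E}$. By (24),

$$\int(\omega-1)\,dP_{n,j}=\int D_{G^*,j}\,d(G-G^*)=\sum_lD_{G^*,j}(\theta_l^*)(g_l-\alpha_l^*)+O\Big(\int\sigma\,dG\Big).$$

Again by (24), the matrix $(D_{G^*,j}(\theta_l^*))_{j,l}$ is within $\frac12$ of the identity in the $\ell^1$ operator norm. It follows that

$$\sum_j|g_j-\alpha_j^*|\le C\sqrt{\mathcal E},\qquad\operatorname{dist}(G,G^*)\le C\sqrt{\mathcal E}. \tag{25}$$

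In particular the minimizer is unique, which proves (a).

*Contraction.* Suppose first that $G$ is near-optimal, so that $g_j\ge w/2$. Put $\Gamma=\mathcal A+\mathcal M$. By (2) and the Hellinger lower bound for the K-L divergence, $\mathcal A\ge\sum_i\alpha_i(\sqrt{D_G(\theta_i)}-1)^2$. So (23) gives

$$G(\mathcal O)+\sum_i\alpha_i\big(D_G(\theta_i)-1\big)^2\le C\Gamma . \tag{26}$$

For $\theta_i\in\mathcal B_j$, the function $\theta\mapsto\beta\int u_i\log\phi_\theta\,dP_n$ has gradient $\alpha_i\nabla D_G(\theta_i)$ at $\theta_i$. On $\{d_j\le2r\}$ its Hessian is $-\beta\alpha_i^+\nabla^2\Psi_{\gamma_j}\succeq-C\alpha_iI$. A step from $\theta_i$ by a small constant multiple of $\nabla D_G(\theta_i)$ stays in this ball. Using these steps in (1) gives

$$\sum_{\theta_i\notin\mathcal O}\alpha_i|\nabla D_G(\theta_i)|^2\le C\mathcal M\le C\Gamma . \tag{27}$$

By the concavity in (23), $D_G(\theta_j^*)\le D_G(\theta_i)+C|\nabla D_G(\theta_i)|^2$ for $\theta_i\in\mathcal B_j$. Averaging and using (27), we obtain

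$$D_G(\theta_j^*)-1\le e_j+C\Gamma,\qquad\text{where }e_j=\frac1{g_j}\int_{\mathcal B_j}(D_G-1)\,dG .$$

By (26), $|e_j|\le C\sqrt\Gamma$. Since $\int D_G\,dG=1$, we also have $\sum_jg_je_j=\int_{\mathcal O}(1-D_G)\,dG\le C\Gamma$. Now $\log t\le t-1$ and (25) give

$$\mathcal E=\int\log\frac{Z_{G^*}}{Z_G}\,dP_n\le\sum_j\alpha_j^*\big(D_G(\theta_j^*)-1\big)\le\sum_j(\alpha_j^*-g_j)e_j+C\Gamma\le C\sqrt{\mathcal E\Gamma}+C\Gamma .$$

Thus $\mathcal E\le C\Gamma\le C(L(G)-L(G^+))$.

Suppose instead that $G$ is admissible but not near-optimal. The two bounds in (16), applied to $G^*$ and $G$ respectively, give

$$\mathcal E\le L(G)-L^0+\eta\le2\big(L(G)-L^0-\eta\big)\le C\big(L(G)-L(G^+)\big).$$

This proves (b).

*Convergence of the prototypes.* The distance bound in (c) follows from (b) and (25). By Pinsker's inequality, $\sum_i|\alpha_i^+-\alpha_i|\le\sqrt{2\mathcal A}$, which is summable along the run. So every weight converges.

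If $\alpha_i^{(t)}$ has a positive limit, then $\sigma(\theta_i^{(t)})\to0$. Updating only $v_i$ in (1) shows that $\beta\alpha_i^+|v_i^+-v_i|^2/(2b)\le\mathcal M\to0$. The prototype therefore stays eventually in a single $\mathcal B_j$, and it converges to $\theta_j^*$.

*Accuracy.* Let $u_l^*$ be the membership functions of $G^*$, and put

$$\ell=\sum_j\int\sum_{l\ne j}u_l^*\big(1+|y|^2+|x-v_l^*|^2\big)\,dP_{n,j}.$$

The moments of $u_j^*P_n$ and $P_{n,j}$ about $\mu_j$, up to order two, differ by at most $C\ell$. These two measures determine the $j$th parameters of $G^*$ and $\hat G$, and on $\Omega$ both have mass at least $w/2$. Hence $\operatorname{dist}(G^*,\hat G)\le Cs\,\ell$ on $\Omega$.

The proof of (19), with $R$ replaced by $\Delta/(3K)$, gives on $\Omega$

$$\ell\le e^{-\kappa\Delta^2}+C\sum_j\int_{|y|>\Delta/(3K)}(s+|y|^2)\,dP_{n,j}.$$

By (13), the right side has expectation at most $e^{Cs-\kappa\Delta^2}$. Since $\Delta\ge C\sqrt s$, the last claim follows. □

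## 4. Examples

The following analytic examples show that the usual initializations are admissible, and that two hypotheses of Theorem 4 cannot be removed.

**Example 1.** Work on the event of Theorem 3 or Theorem 4. Suppose that for each $j$, the prototypes with $|v_i-\mu_j|\le\sqrt{2bs}$ have total weight at least $w/4$. Whatever their covariances in $\Theta$,

$$-\log Z_G(x)\le\log(4/w)+\tfrac s2\log(2\pi b)+2bs+|x-\mu_j|^2 .$$

Hence $G$ is admissible with $B=\log(4/w)+4b$.

By (17), this covers the start with $c=n$, equal weights and one center at each data point. By (17) and the Chernoff bound, it also covers, with probability at least $1-\delta$, equal weights on $c\ge16w^{-1}\log(m/\delta)$ centers drawn at random from the data.

For the K-means initialization used in [3], suppose that the partition has $c$ cells and mean squared error $B's$. Evaluating $J$ at this partition with $\alpha_i=1/c$ and $F_i=I$ shows that Step 3 produces a state with $L\le\log c+(1+B')s$.

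**Example 2.** Let $m=1$, let the data be Gaussian, and let $\lambda\le2$. With probability tending to one as $n\to\infty$, the sample covariance $S$ has its eigenvalues in $(1,b)$. The best single prototype is then $\hat\theta=(\bar x,S)$.

The gradient function of $\delta_{\hat\theta}$ has value $1$ and gradient $0$ at $\hat\theta$. Its Hessian is (12), with $P$ replaced by $P_n$ and $\gamma$ by $\phi_{\hat\theta}$. The block for the coordinate $h$ is $\beta(\beta-1)S$, which is positive definite if $\lambda<2$. If $\lambda=2$, this block vanishes. The off-diagonal block then consists of third central moments of the sample, which are almost surely nonzero.

In both cases the Hessian has a positive eigenvalue, so the gradient function exceeds $1$ somewhere. By (2), a second prototype lowers $L$. Theorem 4(a) therefore fails for every $\lambda\le2$.

**Example 3.** Let $m=1$, let the data be Gaussian, and let $\lambda>2$. Every $\theta\in\Theta$ satisfies

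$$-\int\log\phi_\theta\,dP_n\ge\frac s2\log2\pi+\frac{\operatorname{tr}S}{2b}.$$

Hence for some data point $x_k$, the prototype $\theta'=(x_k,I)$ satisfies $\phi_{\theta'}(x_k)/\phi_\theta(x_k)\ge e^{\operatorname{tr}S/(2b)}$. It follows that $D_{\delta_\theta}(\theta')\ge n^{-1}e^{\operatorname{tr}S/(\lambda b)}$.

For $n\ge3$, we have $\operatorname{tr}S\ge s$ with probability tending to one as $s\to\infty$. So if $3\le n<e^{s/(\lambda b)}$, then with high probability no single prototype minimizes $L$. Theorem 4(a) thus requires a sample size exponential in $s$.

## 5. Discussion

### 5.1. Discussion of Parameter Selection

For separated Gaussian clusters, the results support choosing $\lambda>2$ and taking $c$ generously large. Neither the separation nor the contraction factor in Theorem 4 deteriorates with $c$. The required separation does depend on $\lambda$, so the results do not permit an arbitrarily large $\lambda$ on a given dataset.

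### 5.2. Discussion of the Self-Annealing Property

Theorem 3 of [3] shows that the Jacobian at the coincident solution has spectral radius $r^*\ge1$. One eigenvalue is always $1$, and it corresponds to moving weight between identical prototypes. The other nonzero eigenvalues are those of $\beta\operatorname{Cov}_\gamma(T)^{-1}\operatorname{Cov}_{P_n}(T)$, where $\gamma$ is the Gaussian fitted to all the data.

Thus $r^*=1$ does not imply that KLFCM leaves the coincident solution. By Theorem 4 with $m=1$, that solution can attract every admissible state. The coincident solution is also a fixed point for every dataset, so some condition on the start is unavoidable when $m\ge2$.

### 5.3. Discussion of the Convergence Rate

For Gaussian clusters, the first-order gain in Theorem 1 is proportional to $(1-\beta)\mathcal F+\beta\int|\bar f|^2dP$. At $\lambda=2$ only the second term remains, and the errors of different prototypes can cancel in the average $\bar f$. For $\lambda>2$ the first term counts each error separately. This accounts for the linear rate, in contrast with the sublinear rates in [8–10].

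## 6. Conclusions

On a large sample from separated Gaussian clusters, KLFCM with bounded covariances and any $\lambda>2$ finds the number of clusters by merging its surplus prototypes. From every admissible start it converges linearly to the global minimizer. Polynomially many samples suffice for approximate recovery.

The analysis has limitations. It uses both eigenvalue bounds, although neither is active at the limit. It does not quantify how the constants depend on $\lambda$, $b$, $B$ and the smallest weight $w$, whereas the bounds in [10] are polynomial in $1/w$. It also leaves open the behavior of KLFCM on strongly overlapping clusters.

## References

1. Ichihashi, H.; Miyagishi, K.; Honda, K. Fuzzy c-means clustering with regularization by K-L information. In Proceedings of the 10th IEEE International Conference on Fuzzy Systems, 2001; pp. 924–927.
2. Yu, J.; Chaomurilige, C.; Yang, M.S. On convergence and parameter selection of the EM and DA-EM algorithms for Gaussian mixtures. *Pattern Recognit.* **2018**, *77*, 188–203.
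3. Chaomurilige. How KLFCM works—Convergence and parameter analysis for KLFCM clustering algorithm. *Mathematics* **2023**, *11*, 2285.
4. Rose, K. Deterministic annealing for clustering, compression, classification, regression, and related optimization problems. *Proc. IEEE* **1998**, *86*, 2210–2239.
5. Li, M.J.; Ng, M.K.; Cheung, Y.; Huang, J.Z. Agglomerative fuzzy K-means clustering algorithm with selection of number of clusters. *IEEE Trans. Knowl. Data Eng.* **2008**, *20*, 1519–1534.
6. Manole, T.; Khalili, A. Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Ann. Stat.* **2021**, *49*, 3043–3069.
7. Jin, C.; Zhang, Y.; Balakrishnan, S.; Wainwright, M.J.; Jordan, M.I. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In Advances in Neural Information Processing Systems, 2016.
8. Dwivedi, R.; Ho, N.; Khamaru, K.; Wainwright, M.J.; Jordan, M.I.; Yu, B. Singularity, misspecification and the convergence rate of EM. *Ann. Stat.* **2020**, *48*, 3161–3182.
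9. Xu, W.; Fazel, M.; Du, S.S. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. In Advances in Neural Information Processing Systems, 2024.
10. Zhou, M.; Xu, W.; Fazel, M.; Du, S.S. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
11. Zhang, Y.; Zhou, M.; Xu, W.; Fazel, M.; Du, S.S. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.
12. Wang, J.; Charisopoulos, V.; Fazel, M. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936.
13. Balanov, A.; Bendory, T. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
14. Candocia, A.; Varma, A.; Davenport, M. Provably learning mixtures of linear experts. arXiv:2611.05184.
15. Lindsay, B.G. The geometry of mixture likelihoods: A general theory. *Ann. Stat.* **1983**, *11*, 86–94.
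16. Chizat, L. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* **2022**, *194*, 487–532.
17. Ingrassia, S.; Rocci, R. Constrained monotone EM algorithms for finite mixture of multivariate Gaussians. *Comput. Stat. Data Anal.* **2007**, *51*, 5339–5351.
18. Otto, F.; Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **2000**, *173*, 361–400.
19. Bobkov, S.G.; Gentil, I.; Ledoux, M. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* **2001**, *80*, 669–696.
20. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
21. Maurer, A. A vector-contraction inequality for Rademacher complexities. In Proceedings of Algorithmic Learning Theory, 2016; pp. 3–17.
22. von Bahr, B.; Esseen, C.G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Stat.* **1965**, *36*, 299–303.
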